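# Switch or Leave? Identifying Consideration Sets and Lost Sales from Purchase Shares Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A store records what its customers buy, but usually not how many leave without buying. When traffic varies freely across stores and weeks, sales reveal only each product's share of purchases. We ask whether these shares identify the consideration set model of Akchen and Mitrofanov, in which customers draw a consideration set from an arbitrary distribution and choose uniformly among its available products. The answer is governed by Luce's product rule. One violation of the rule gives local lost sales in closed form. If no two shares in an assortment are tied, one violation on a triple of products identifies lost sales for every assortment with two or more products. More generally, if the smallest violating assortment has size $\ell$, the identified set has dimension at most $\ell-2$, with equality under full support, although the model has $2^n-2$ parameters. The tie-free models with no violation are given by ratios of determinants. We also list all supports on which almost every model is point identified, and we determine the sample complexity of estimating lost sales.

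## 1. Introduction

When a product leaves the shelf, some of its buyers switch to another product and the rest leave. Assortment planning depends on this split, yet customers who leave produce no transaction. Comparing sales volumes across stores does not resolve the matter, because a store that sells less may simply have fewer visitors.

As an illustration, suppose that four stores draw customers from the same population, with unknown traffic, and report the following shares.

| Offered | Brand 1 | Brand 2 | Brand 3 |
|---|---|---|---|
| {1,2,3} | 30% | 10% | 60% |
| {2,3} | – | 25% | 75% |
| {1,3} | 40% | – | 60% |
| {1,2} | 75% | 25% | – |

Every row sums to 100%, so the table appears to say nothing about lost sales. Under the *consideration set model* (CSM) of Akchen and Mitrofanov (2023), it determines them. Dropping brand 1 loses 20% of category sales, dropping brand 2 loses nothing, and dropping brand 3 loses 60%.

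Akchen and Mitrofanov identify the CSM from unconditional choice probabilities. Noting that no-purchase outcomes are hard to observe, they give a formula that uses only purchase probabilities. These probabilities still have the number of arrivals in their denominator, so traffic must be known up to a common factor. We remove this requirement and make the following contributions.

- *Lost sales in closed form.* If the shares violate a version of the product rule at one assortment, then four assortments determine the sales lost by dropping a product from it (Theorem 1).

- *The exact identified set.* Without ties, a single violation identifies demand on all assortments of that size, on all larger ones, and on all with one product fewer. The size of the smallest violation gives the dimension of the remaining ambiguity (Theorem 2).

- *The exceptional models.* Tie-free models without violations have a determinantal form with $O(n^2)$ parameters (Theorem 3). They include logit shares and independent consideration.

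- *Sparse models.* Apart from three explicit kinds of support, almost every model on a given support is point identified among all CSMs (Theorem 4).

- *Estimation.* A violation of magnitude $\eta$ yields lost sales to accuracy $\epsilon$ from $O(\epsilon^{-2}\eta^{-2})$ purchases, and this rate is optimal (Theorem 5).

### 1.1. Related Literature on Unobserved No-Purchases

Existing methods recover no-purchases by restricting traffic or adding information. Talluri and van Ryzin (2004) use a common arrival rate. Vulcano et al. (2012) and Abdallah and Vulcano (2021) allow period-specific rates under the multinomial logit (MNL) model and use external market-share information. Xiong et al. (2026) use an auxiliary predictor. In random-coefficients logit demand, Zhang (2024) obtains point identification from a parametric model of market size, and Bugni et al. (2026) obtain partial identification without one.

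The closest question is that of Horan (2019), who studies the model of Manzini and Mariotti (2014) when default choices are missing. That model has independent consideration and one preference order. Abaluck and Adams-Prassl (2021) identify consideration from asymmetric responses to product characteristics. We have no covariates, and we exploit a symmetry. We know of no earlier identification of lost sales from shares alone under an unrestricted distribution of consideration sets.

Several of our tools are classical. Symmetric cannibalization is the balanced contributions property of Myerson (1980), and its potential is that of Hart and Mas-Colell (1989). The product rule is due to Luce (1959), and the form we use is Kolmogorov's cycle criterion (Kelly 1979). Written in terms of the potential, it is the discrete Schwarzian KP equation. Its link to Menelaus' theorem (Konopelchenko and Schief 2002, Doliwa 2010) is the idea behind Lemma EC.4. The determinants in Theorem 3 are those of generalized Neville–Aitken extrapolation (Mühlbach 1978, Brezinski 1980). The integrable-systems literature treats the case in which the equation holds everywhere, whereas identification depends on what happens when it fails somewhere.

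## 2. Model Description

### 2.1. Purchase Shares

Let $N=\{1,\dots,n\}$ with $n\ge3$. An *assortment* is a nonempty set $S\subseteq N$. We write $S-j$ and $S+j$ for removing and adding a product.

A *model* is a probability vector $\lambda$ on the nonempty subsets of $N$ whose support covers $N$. We omit customers who consider nothing, since they rescale all purchase probabilities equally and cannot be detected from sales. For $j\in S$, define

$$P_j(S)=\sum_{C\ni j}\frac{\lambda_C}{|C\cap S|},\qquad v(S)=\sum_{j\in S}P_j(S),\qquad q_j(S)=\frac{P_j(S)}{v(S)}. \tag{1}$$

These quantities are positive, and $v(N)=1$. The fraction of sales lost by offering $S$ in place of $N$ is $1-v(S)$. With $v(\emptyset)=0$,

$$\sum_{C\subseteq X}\lambda_C=v(N)-v(N\setminus X), \tag{2}$$

so $v$ determines $\lambda$ by Möbius inversion.

We observe only the *shares* $q$. The *identified set* $\mathcal I(q)$ consists of all models with these shares. A model is *point identified* if it is the only member of its identified set.

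### 2.2. Symmetric Cannibalization and the Identified Set

Akchen and Mitrofanov (2023, Theorem 2) show that every CSM satisfies *symmetric cannibalization*:

$$P_i(S-j)-P_i(S)=P_j(S-i)-P_j(S)\qquad\text{for distinct }i,j\in S. \tag{3}$$

We need the following standard linear version of their characterization.

**Lemma 1.** *Formula (1) is a linear bijection from real vectors $(\lambda_C)_{C\neq\emptyset}$ onto arrays $(P_j(S))$ that satisfy (3). These are exactly the arrays of the form $P_j(S)=\Phi(S)-\Phi(S-j)$ for a potential $\Phi$ with $\Phi(\emptyset)=0$.*

Let $\mathcal L$ be the space of real functions $u$ on assortments for which the array $u(S)q_j(S)$ satisfies (3). This linear space is computable from the shares. By Lemma 1, $\mathcal I(q)$ corresponds to the polytope of those $u\in\mathcal L$ with $u(N)=1$ whose weights, given by (2), are nonnegative.

One direction is always invisible. With $e_C$ the unit vector of $C$, define the *swap*

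$$\sigma=e_N-\frac1n\sum_{j\in N}e_{N-j}.$$

For $|S|=s\ge2$, its entries in (1) equal $\frac1s-\frac1n\left(\frac{n-s}{s}+1\right)=0$. On singletons they equal $1/n$. Adding a multiple of $\sigma$ therefore changes no share.

### 2.3. Connection to Other Choice Models

Under the MNL model, shares do not depend on the weight of the no-purchase option. Under the ranking-based model, which contains the CSM, shares leave the lost sales of every assortment locally free.

**Proposition 1.** *Let $\lambda$ have full support. For every $u$ sufficiently close to $v$, some distribution over rankings of $N\cup\{0\}$ has purchase probabilities $\frac12u(S)q_j(S)$.*

The CSM has hard cases as well.

**Example 1.** Let $w$ be a positive probability vector on $N$, and write $w(C)=\sum_{j\in C}w_j$. Let $\lambda^0$ put weight $w_j$ on each singleton $\{j\}$, and let

$$\lambda^1_C=\big(|C|-1+w(C)\big)\prod_{j\in C}w_j .$$

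The purchase probabilities are $w_j$ under $\lambda^0$ and $w_j\prod_{x\notin S}(1+w_x)$ under $\lambda^1$ (Section EC.1). Both models have the logit shares $w_j/w(S)$. Yet dropping product $j$ from $N$ loses $w_j$ under $\lambda^0$ and only $w_j^2$ under $\lambda^1$.

## 3. Identifiability from Purchase Shares

For distinct $i,j,k\in S$, put

$$\Delta(S;i,j,k)=q_i(S-j)\,q_j(S-k)\,q_k(S-i)-q_j(S-i)\,q_k(S-j)\,q_i(S-k).$$

When $|S|=3$, the equation $\Delta=0$ is Luce's product rule for binary choices.

**Definition 1.** An assortment $S$ is *violating* if $\Delta(S;i,j,k)\ne0$ for some $i,j,k\in S$. The *violation order* $\ell$ is the smallest size of a violating assortment, with $\ell=n+1$ if there is none. The shares are *tie-free* if $q_i(S)\ne q_j(S)$ for all $S$ and distinct $i,j\in S$.

All three notions are observable. Almost every model is tie-free on any support in which no two products belong to exactly the same sets. Indeed, each $P_i(S)-P_j(S)$ is then a nonzero linear form in the weights.

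### 3.1. Lost Sales in Closed Form

**Theorem 1.** *Suppose that $\Delta=\Delta(S;i,j,k)\neq0$. Write $y_{ab}=q_a(S-b)$ and $\delta_{ab}=q_a(S)-q_b(S)$. Then*

$$\frac{v(S-i)}{v(S)}=\frac{\delta_{ki}\,y_{ij}y_{jk}+\delta_{jk}\,y_{ij}y_{ik}+\delta_{ij}\,y_{ik}y_{kj}}{\Delta}. \tag{4}$$

*Moreover, the shares determine $v(S-x)/v(S)$ for every $x\in S$.*

*Proof.* Put $z_x=v(S-x)/v(S)$. Dividing (3) by $v(S)$ gives $z_by_{ab}-z_ay_{ba}=\delta_{ab}$. Take $(a,b)=(k,i),(j,k),(i,j)$, multiply these equations by $y_{ij}y_{jk}$, $y_{ij}y_{ik}$ and $y_{ik}y_{kj}$ respectively, and add. The terms in $z_j$ and $z_k$ cancel, which leaves (4). The equation for the pair $(i,x)$ then gives $z_x$. ∎

In the opening table, $\Delta(N;1,2,3)=-3/80$ and the numerator of (4) is $-3/100$. Hence $v(\{2,3\})=0.8$. The underlying model puts weights $0.2$, $0.2$ and $0.6$ on $\{1\}$, $\{1,2\}$ and $\{3\}$.

### 3.2. The Exact Identified Set

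Theorem 1 concerns the neighbors of a violating assortment. Our main result shows that one violation also determines demand on assortments that have no product in common with it.

**Theorem 2.** *Suppose that the shares of $\lambda$ are tie-free, with violation order $\ell$.*

*(a) The space $\mathcal L$ has dimension $\ell-1$. Hence $\dim\mathcal I(q)\le\ell-2$, with equality if $\lambda$ has full support.*

*(b) All models in $\mathcal I(q)$ agree on $v(S)$ for $|S|\ge\ell-1$ and on $\lambda_C$ for $|C|\le n-\ell+1$. If $\lambda$ has full support, they disagree on $v(S)$ for some $S$ of size $\ell-2$.*

*(c) If $\ell=3$, then $\mathcal I(q)=\{\lambda+c\sigma:\ -\lambda_N\le c\le n\min_j\lambda_{N-j}\}$.*

*Every $\ell\in\{3,\dots,n+1\}$ occurs for a tie-free model with full support.*

*Proof sketch.* Compare two solutions through their ratio $t=u/v$. A violation at $S$ forces $t$ to be constant on $S$ and the sets $S-x$. The product rule cannot fail on exactly one face of a tetrahedron, so every product outside $S$ takes part in a further violation. An exchange argument then makes $t$ constant on all sets of size $|S|-1$. Below size $\ell$, arbitrary values of $t$ on singletons extend uniquely. Constancy at size $\ell-1$ imposes exactly $n-\ell+1$ conditions on these $n$ values. The full proof is in Section EC.2. ∎

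### 3.3. Implications of Theorem 2

Almost every model has $\ell=3$. Discarding all information on no-purchases then costs a single parameter, besides the mass of customers who never buy. For any prices, the shares determine the relative revenues of all assortments with at least two products. Proposition 1 shows that this conclusion rests on symmetric cannibalization, and that random utility alone does not deliver it.

When consideration sets are small, nonnegativity removes the remaining ambiguity. In the next result, competing models may use sets of any size.

**Corollary 1.** *Let $\lambda$ be tie-free and supported on sets of size at most $d$.*

*(a) If $n\ge4d-1$ and some assortment is violating, then $\lambda$ is point identified.*

*(b) If some assortment of size $n-d+1$ is violating, then $\lambda$ is point identified by the shares of the $O(n^d)$ assortments that omit at most $d$ products.*

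### 3.4. Characterization of the Exceptional Models

The least informative case is $\ell=n+1$. For vectors $g_1,\dots,g_s\in\mathbb R^n$ and $|S|=s$, let $[g_1,\dots,g_s]_S$ be the determinant of their rows indexed by $S$. Let $a_j=v(\{j\})$.

**Theorem 3.** *A tie-free model has no violating assortment if and only if there are $f_1,\dots,f_{n-1}\in\mathbb R^n$ such that its potential satisfies*

$$\Phi(S)=\frac{[a,f_1,\dots,f_{|S|-1}]_S}{[\mathbf 1,f_1,\dots,f_{|S|-1}]_S} \tag{5}$$

*for every assortment $S$, with nonzero denominators. In that case, the potentials of the members of $\mathcal L$ are obtained by replacing $a$ with an arbitrary vector.*

The ratio (5) depends only on $a$ and the flag spanned by the $f_r$. These models thus have at most $n(n+1)/2$ parameters.

Logit shares have no violations, since $q_i(S-j)=w_i/(w(S)-w_j)$. Neither does independent consideration with probabilities $\gamma_i\in(0,1)$. In that model,

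$$P_i(S-j)=\gamma_i\,g_{ij}(S),\qquad g_{ij}(S)\propto\mathbb E\,\frac1{1+|C\cap(S-i-j)|},$$

and $g_{ij}=g_{ji}$ gives $\Delta=0$. By (3), $P_i(S)-P_j(S)=(\gamma_i-\gamma_j)g_{ij}(S)$, so the model is tie-free when the $\gamma_i$ are distinct. Its identified set then has dimension $n-1$. Thus two of the most familiar specifications attain the worst case of Theorem 2.

## 4. Sparse Models

The models estimated by Akchen and Mitrofanov use at most 108 consideration sets. Sparse models form a null set, and products that are always considered together produce ties. We therefore treat each support separately, with ties allowed.

**Theorem 4.** *Let $\mathcal C$ be a family of nonempty sets that covers $N$. No model with support $\mathcal C$ is point identified in the following cases:*

*(i) $N\in\mathcal C$;*

*(ii) $N-j\in\mathcal C$ for every $j$;*

*(iii) $\mathcal C$ contains only singletons.*

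*For every other $\mathcal C$, Lebesgue-almost every model with support $\mathcal C$ is point identified among all models.*

The analyst need not know the support. In particular, suppose that no customer considers more than $n-2$ products and that some customer considers at least two. Then, for almost all weights, the shares determine the whole model, and hence the optimal assortment at any prices.

The proof, in Section EC.3, shows that two overlapping consideration sets generically create violations along an entire chain of assortments. For disjoint consideration sets, it uses monotonicity of demand.

## 5. Estimation

Formula (4) divides by $\Delta$, so it is sensitive to noise when the violation is small. No estimator avoids this sensitivity. Suppose that each observation is an independent draw from the shares of a chosen assortment.

**Theorem 5.** *Let $\epsilon,\eta,\alpha\in(0,1)$.*

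*(a) Suppose that $|\Delta(S;i,j,k)|\ge\eta$. Evaluate (4) at the empirical shares of at least $288\,\epsilon^{-2}\eta^{-2}\log(18/\alpha)$ purchases from each of $S$, $S-i$, $S-j$ and $S-k$. The error is at most $\epsilon$ with probability at least $1-\alpha$.*

*(b) Let $n=3$, and let $\epsilon$ and $\eta$ be sufficiently small. Suppose that a procedure estimates $v(N-1)$ within $\epsilon$, with probability at least $2/3$, in every model with $|\Delta(N;1,2,3)|\ge\eta$. Then it needs $\Omega(\epsilon^{-2}\eta^{-2})$ purchases, even if it chooses assortments adaptively.*

The bound in (a) does not depend on the number of products or consideration sets.

## 6. Concluding Remarks

Symmetric cannibalization restricts the substitution patterns that a CSM can express. We have shown that it also lets purchase shares reveal how many customers leave, and that departures from the product rule carry this information.

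Three limitations remain. We assume that all assortments face the same customer population. For models with ties, we give a local formula and an almost-everywhere classification, but not the exact identified set of every model. Finally, we have not studied how the method performs on retail data, where (3) will hold only approximately.

## References

Abaluck J, Adams-Prassl A (2021) What do consumers consider before they choose? Identification from asymmetric demand responses. *Quart. J. Econom.* 136.

Abdallah T, Vulcano G (2021) Demand estimation under the multinomial logit model from sales transaction data. *Manufacturing Service Oper. Management* 23.

Akchen YC, Mitrofanov D (2023) Consider or choose? The role and power of consideration sets. arXiv:2302.04354, version of February 2025.

Brezinski C (1980) A general extrapolation algorithm. *Numer. Math.* 35.

Bugni FA, Horowitz JL, Zhang L (2026) Demand estimation without knowledge of outside good shares. arXiv:2602.19154.

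Doliwa A (2010) Desargues maps and the Hirota–Miwa equation. *Proc. Roy. Soc. A* 466.

Hart S, Mas-Colell A (1989) Potential, value, and consistency. *Econometrica* 57.

Horan S (2019) Random consideration and choice: A case study of "default" options. *Math. Social Sci.* 102.

Kelly FP (1979) *Reversibility and Stochastic Networks.* Wiley.

Konopelchenko BG, Schief WK (2002) Menelaus' theorem, Clifford configurations and inversive geometry of the Schwarzian KP hierarchy. *J. Phys. A* 35.

Luce RD (1959) *Individual Choice Behavior.* Wiley.

Manzini P, Mariotti M (2014) Stochastic choice and consideration sets. *Econometrica* 82.

Mühlbach G (1978) The general Neville–Aitken algorithm and some applications. *Numer. Math.* 31.

Myerson RB (1980) Conference structures and fair allocation rules. *Internat. J. Game Theory* 9.

Talluri K, van Ryzin G (2004) Revenue management under a general discrete choice model of consumer behavior. *Management Sci.* 50.

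Vulcano G, van Ryzin G, Ratliff R (2012) Estimating primary demand for substitutable products from sales transaction data. *Oper. Res.* 60.

Xiong J, Talluri K, Wang H (2026) Calibrating an imperfect auxiliary predictor for unobserved no-purchase choice. arXiv:2602.11505.

Zhang L (2024) Identification and estimation of market size in discrete choice demand models. SSRN 4545848.

---

# Electronic Companion

## EC.1. Supplementary Proofs for Section 2

**Proof of Lemma 1.** The array (1) has potential $\Phi(S)=\sum_C\lambda_CH_{|C\cap S|}$, where $H_r$ is the $r$th harmonic number and $H_0=0$. The increments of any set function satisfy (3).

Conversely, let an array satisfy (3), with totals $v$. Summing (3) over $i\in S-j$ gives

$$|S|\,P_j(S)=v(S)-v(S-j)+\sum_{i\in S-j}P_j(S-i).$$

The totals therefore determine the array. By (2), each function $v$ is the total of exactly one real vector $\lambda$. ∎

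**Proof of Proposition 1.** With probability $1/2$ let $C=\emptyset$, and otherwise draw $C$ from $\lambda$. Rank $C$ in random order, then $0$, then the other products in random order. Every ranking has positive probability, and the purchase probabilities are $P_j(S)/2$.

It suffices to show that the affine map from signed distributions over rankings to arrays is onto, since it is then open. Take a ranking in which $R\subseteq N-j$ is the set above $0$, and move $j$ to the position just above $0$. This adds $\mathbb I[S\cap R=\emptyset]$ to $P_j(S)$ and changes no other purchase probability. As $R$ varies, these indicators span all functions on $\{S:j\in S\}$. ∎

**Verification of Example 1.** For the array $P_j(S)=w_j\prod_{x\notin S}(1+w_x)$, both sides of (3) equal $w_iw_j\prod_{x\notin S}(1+w_x)$. Its totals satisfy $v(N)=1$ and

$$1-v(N\setminus X)=1-(1-w(X))\prod_{x\in X}(1+w_x)=\sum_{\emptyset\ne C\subseteq X}\big(|C|-1+w(C)\big)\prod_{x\in C}w_x .$$

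The last equality uses $w_j\prod_{x\in X}(1+w_x)=(1+w_j)\sum_{C:\,j\in C\subseteq X}\prod_{x\in C}w_x$ for $j\in X$. Lemma 1 and (2) show that this is the array of $\lambda^1$. ∎

## EC.2. Supplementary Proofs for Section 3

### EC.2.1. Auxiliary Lemmas

Write $u=tv$. Then $u\in\mathcal L$ if and only if, for all $S$ and distinct $i,j\in S$,

$$t(S)\big(P_i(S)-P_j(S)\big)=t(S-j)P_i(S-j)-t(S-i)P_j(S-i). \tag{EC.1}$$

By (3), $P_i(S)-P_j(S)=P_i(S-j)-P_j(S-i)$. An equivalent form of (EC.1) is therefore

$$\big(t(S)-t(S-j)\big)P_i(S-j)=\big(t(S)-t(S-i)\big)P_j(S-i). \tag{EC.2}$$

We say that $t$ is *flat at $S$* if $t(S-x)=t(S)$ for all $x\in S$.

Let $D(S;i,j,k)$ be the expression $\Delta$ with $P$ in place of $q$. It equals $\Delta$ times the positive number $v(S-i)v(S-j)v(S-k)$.

**Lemma EC.1.** *Let $t$ satisfy (EC.1) at $S$, where $|S|\geq 2$. Each of the following implies that $t$ is flat at $S$:*

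*(a) $t(S-x)=t(S)$ for some $x\in S$;*

*(b) $t(S-i)=t(S-j)$ for some $i,j\in S$ with $q_i(S)\ne q_j(S)$;*

*(c) $S$ is violating.*

*Proof.* Put $d_x=t(S)-t(S-x)$. By (EC.2) and positivity, all the $d_x$ have the same sign, or all are zero. This proves (a). In case (b), (EC.2) gives $d_i(P_i(S)-P_j(S))=0$. In case (c), multiplying (EC.2) around a violating triple gives $d_id_jd_k\,D(S;i,j,k)=0$. In both cases (a) applies. ∎

Call a family of $r$-sets *closed* if, whenever it contains two of $Q+x+y$, $Q+x+z$ and $Q+y+z$, it contains the third. Here $|Q|=r-2$, and $x,y,z\notin Q$ are distinct. For $r=1$, every family is closed.

**Lemma EC.2.** *If a closed family contains all $r$-supersets of one $(r-1)$-set $T$, then it contains all $r$-sets.*

*Proof.* The case $r=1$ is trivial. Otherwise, let $T=Q+x$ and $T'=Q+y$ with $y\notin T$. The family contains $T'+x=T+y$. For $z\notin T+y$, it contains $T+y$ and $T+z$, and hence $T'+z$. So $T'$ has the same property as $T$. Any two $(r-1)$-sets are connected by such exchanges. ∎

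**Lemma EC.3.** *Let the shares be tie-free, and let some assortment of size $r+1$ be violating. If $t$ satisfies (EC.1) at all assortments of size greater than $r$, then $t$ is constant on the assortments of size at least $r$.*

*Proof.* Let the violation occur at $S_0=Q+i+j+k$ for the triple $i,j,k$. Let $\mathcal Z$ be the family of $r$-sets on which $t$ equals $t(S_0)$. By Lemma EC.1(b), $\mathcal Z$ is closed. By Lemma EC.1(c), it contains $Q+i+j$, $Q+i+k$ and $Q+j+k$.

For distinct $x,y\notin Q$, put

$$\rho_{xy}=\frac{q_x(Q+x+y)}{q_y(Q+x+y)}.$$

Then $\Delta(Q+x+y+z;x,y,z)=0$ if and only if $\rho_{xy}=\rho_{xz}/\rho_{yz}$.

Fix $z\notin S_0$. If this equality held for all pairs $x,y$ in $\{i,j,k\}$, we would have $\rho_{ij}=\rho_{ik}/\rho_{jk}$, contrary to the violation at $S_0$. So $Q+x+y+z$ is violating for some such pair, and $t$ is flat there. Since $Q+x+y\in\mathcal Z$, we get $Q+x+z\in\mathcal Z$. If $x\ne i$, then $Q+i+x\in\mathcal Z$, and closedness gives $Q+i+z\in\mathcal Z$. If $x=i$, we already have this conclusion.

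Thus $\mathcal Z$ contains all $r$-supersets of $Q+i$. By Lemma EC.2, it contains all $r$-sets. Lemma EC.1(b) carries the constant to all larger sizes. ∎

Next, suppose that $t$ satisfies (EC.1) at the sets $Q+i+j$, $Q+j+k$ and $Q+k+i$. Put $c_{xy}=P_x(Q+x+y)-P_y(Q+x+y)$. Equation (EC.1) reads

$$c_{xy}\,t(Q+x+y)=t(Q+x)P_x(Q+x)-t(Q+y)P_y(Q+y).$$

Summing around the triple gives

$$c_{jk}\,t(Q+j+k)+c_{ki}\,t(Q+k+i)+c_{ij}\,t(Q+i+j)=0. \tag{EC.3}$$

**Lemma EC.4.** *Let the shares be tie-free, and let $S$ be non-violating with $|S|\ge2$. If $t$ satisfies (EC.1) on the proper subsets of $S$, then exactly one value of $t(S)$ satisfies (EC.1) at $S$.*

*Proof.* Each pair in $S$ determines a unique candidate for $t(S)$. This settles $|S|=2$. For larger $S$, it suffices to show that the three pairs in any triple $i,j,k$ give the same candidate. Put $Q=S-i-j-k$.

By (EC.3), the plane

$$\Pi=\{(z_i,z_j,z_k):\ c_{jk}z_i+c_{ki}z_j+c_{ij}z_k=0\}$$

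contains $(t(S-i),t(S-j),t(S-k))$. It also contains $(1,1,1)$, because constants solve (EC.1).

Since $D(S;i,j,k)=0$, there is a positive vector $(d_i,d_j,d_k)$ with $d_yP_x(S-y)=d_xP_y(S-x)$ for all three pairs. It is not constant, because there are no ties. It lies in $\Pi$, because the six terms of

$$d_i\big(P_j(S-i)-P_k(S-i)\big)+d_j\big(P_k(S-j)-P_i(S-j)\big)+d_k\big(P_i(S-k)-P_j(S-k)\big)$$

cancel in pairs.

Hence there are $\tau,\beta$ with $t(S-x)=\tau+\beta d_x$ for $x\in\{i,j,k\}$. The value $t(S)=\tau$ satisfies (EC.2) for all three pairs. ∎

### EC.2.2. Proof of Theorem 2

Put $m=\ell-1$. By Lemma EC.4, each $b\in\mathbb R^n$ determines a unique solution $t_b$ of (EC.1) on the assortments of size at most $m$ with $t_b(\{j\})v(\{j\})=b_j$. This solution is linear in $b$, and $t_a\equiv1$. For $1\le r\le m$, define

$$W_r=\{b:\ t_b=0\text{ on all }r\text{-sets}\}.$$

These spaces are nested by Lemma EC.1(b). We claim that

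$$\dim W_r=r-1. \tag{EC.4}$$

For the lower bound, note that the coefficients in (EC.3) are nonzero. The $r$-sets on which $t_b$ vanishes therefore form a closed family. By Lemma EC.2, $W_r$ is defined by $n-r+1$ linear conditions, so $\dim W_r\ge r-1$.

For the upper bound, we have $W_1=\{0\}$. Fix an $r$-set $R$ with $r<m$, and suppose that $b\in W_{r+1}$ and $t_b(R)=0$. By Lemma EC.1(a), $t_b$ is flat at each $R+x$. It therefore vanishes on every set obtained from $R$ by one exchange. Repeating the argument gives $b\in W_r$. Hence $\dim W_{r+1}\le\dim W_r+1$, which proves (EC.4).

*Part (a).* Every solution on all assortments is constant on sizes at least $m$. This is trivial if $m=n$, and it follows from Lemma EC.3 otherwise. Conversely, if $t_b$ is constant on the $m$-sets, continuing it by that constant satisfies (EC.2) at all larger sets. Thus $\mathcal L\cong W_m\oplus\mathbb Ra$, which has dimension $m$.

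The normalization $u(N)=1$ restricts $b$ to $a+W_m$, which has dimension $\ell-2$. If $\lambda$ has full support, all points of this affine space near $a$ have positive weights.

*Part (b).* On $a+W_m$, we have $u=v$ at all sizes at least $m$. By (2), these values determine $\lambda_C$ for $|C|\le n-m$. Agreement on all $(m-1)$-sets would require $b\in a+W_{m-1}$, which has smaller dimension.

*Part (c).* If $\ell=3$, then $\mathcal L$ is spanned by $v$ and the totals of $\sigma$. Nonnegativity gives the stated interval.

*All orders occur.* Independent consideration with distinct probabilities is tie-free, has full support, and has $\ell=n+1$. To obtain a given $\ell\le n$, add a small constant to its potential at one set $T$ of size $\ell-1$, and renormalize. By Lemma 1, the result is a tie-free model with full support.

The quantity $D(S;i,j,k)$ involves the potential only at sizes $|S|-1$ and $|S|-2$. No violation therefore appears below size $\ell$. For $i,j\in T$ and $k\notin T$, the perturbation changes $P_i(T)/P_j(T)$, because $P_i(T)\neq P_j(T)$ and both increase equally. The other four factors of $D(T+k;i,j,k)$ are unchanged before renormalization. Hence $T+k$ is violating. ∎

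### EC.2.3. Proof of Corollary 1

*Part (a).* Fix a triple that occurs in a violation. Regard $D(Q+i+j+k;i,j,k)$ as a function of the indicators $\mathbb I[x\in Q]$. In each of its six factors, the term of a consideration set depends on at most $d-1$ indicators. So $D$ is a nonzero multilinear polynomial of degree at most $3d-3$.

Evaluating it at the support of a monomial of least degree gives a violation of size at most $3d$. Thus $n-\ell+1\ge d$. By Theorem 2(b), every model in $\mathcal I(q)$ agrees with $\lambda$ on sets of size at most $d$. These weights sum to one, so all other weights vanish.

*Part (b).* Let $v'$ be the totals of a model with the same shares on the stated assortments. Then $t=v'/v$ satisfies (EC.1) at sizes greater than $n-d$. Lemma EC.3 gives $v'=v$ at sizes at least $n-d$. By (2), the two models agree on sets of size at most $d$, and we conclude as in (a). ∎

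### EC.2.4. Proof of Theorem 3

*Necessity.* Suppose that $\ell=n+1$. Let $\Psi_b$ be the potential of the array $t_b(S)P_j(S)$. It is linear in $b$, and $\Psi_b(S)$ depends only on the coordinates of $b$ in $S$. We have $\Psi_a=\Phi$. The array of $n\sigma$ shows that $\Psi_{\mathbf 1}=1$ on all assortments.

Define

$$U_r=\{b:\ \Psi_b(S)=0\text{ whenever }|S|\ge r\}.$$

For $r<n$, a vector $b$ lies in $W_{r+1}$ exactly when $\Psi_b$ is constant on sizes at least $r$. Hence $W_{r+1}=U_r\oplus\mathbb R\mathbf 1$, and (EC.4) gives $\dim U_r=r-1$. This also holds for $r=n$, since $U_n$ is the kernel of a nonzero functional. Choose the $f_r$ so that $f_1,\dots,f_{r-1}$ is a basis of $U_r$ for every $r$.

We use the following descent step: if $b\in U_{r+1}$ and $\Psi_b(R)=0$ for one $r$-set $R$, then $b\in U_r$. Indeed, for $x\notin R$,

$$t_b(R+x)P_x(R+x)=\Psi_b(R+x)-\Psi_b(R)=0.$$

So $t_b(R+x)=0$, and $\Psi_b$ vanishes on all $r$-subsets of $R+x$. Successive exchanges reach every $r$-set.

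Now let $|S|=s$, and suppose that $b=c\mathbf 1+f$, with $f\in U_s$, vanishes on $S$. Then $\Psi_b$ vanishes on all subsets of $S$, so $c=\Psi_b(S)=0$. Descending along a chain of subsets of $S$ gives $b\in U_1=\{0\}$. The denominator of (5) is therefore nonzero.

It follows that any $b$ agrees on $S$ with a unique vector $c\mathbf 1+f$, where $f\in U_s$. Then $\Psi_b(S)=c$, and Cramer's rule gives (5) with $b$ in place of $a$.

*Sufficiency.* Suppose that (5) holds. Define $\Psi_b$ by the same formula with $b$ in place of $a$, and put $\Psi_b(\emptyset)=0$. Let $|S|=s\ge2$. The linear map

$$b\mapsto\big(\Psi_b(S)-\Psi_b(S-j)\big)_{j\in S}$$

on $\mathbb R^S$ vanishes on $\mathbf 1,f_1,\dots,f_{s-2}$, which span a hyperplane. Its image contains the nonzero vector $(P_j(S))_{j\in S}$, so the image is the line through that vector.

Every $\Psi_b$ is thus the potential of a member of $\mathcal L$. Since $\Psi_b(\{j\})=b_j$, we get $\dim\mathcal L\ge n$. Theorem 2(a) gives $\ell=n+1$. ∎

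## EC.3. Supplementary Proofs for Section 4

The following lemma allows ties.

**Lemma EC.5.** *Let $\lambda'\in\mathcal I(q)$ have totals $v'$. Suppose that $t=v'/v$ is flat at every superset of a fixed triple. Then $\lambda'=\lambda+c\sigma$ for some $c$.*

*Proof.* Since $t(N)=1$, flatness gives $t=1$ on every set containing at least two members of the triple.

We extend this to all sets $R$ with $|R|\ge2$ that contain exactly $h$ members, first for $h=1$ and then for $h=0$. Choose $x\in R$ outside the triple and $y\notin R$ inside it. Both $R+y$ and $R+y-x$ have size at least two and contain $h+1$ members. So $t=1$ on both, and Lemma EC.1(a) gives $t(R)=1$.

Finally, (EC.2) on pairs shows that $v'(\{x\})-v(\{x\})$ does not depend on $x$. Thus $v'-v$ is a multiple of the totals of $\sigma$. ∎

**Proof of Theorem 4.** In case (i), the model $\lambda-\epsilon\sigma$ has the same shares as $\lambda$ for small $\epsilon>0$. In case (ii), so does $\lambda+\epsilon\sigma$. Case (iii) is Example 1.

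Suppose that none of these cases holds. Then $\lambda+c\sigma\ge0$ forces $c=0$. It therefore suffices to verify the hypothesis of Lemma EC.5.

*Overlapping sets.* Suppose that distinct $A,B\in\mathcal C$ intersect, labeled so that $A\not\subseteq B$. Choose $i\in A\setminus B$, $j\in A\cap B$ and $k\notin A$. For $S\supseteq\{i,j,k\}$, the quantity

$$D=P_i(S-j)P_j(S-k)P_k(S-i)-P_j(S-i)P_k(S-j)P_i(S-k)$$

is a cubic form in $(\lambda_C)_{C\in\mathcal C}$. We show that it is nonzero. Write $s_C=|C\cap S|$.

If some $E\in\mathcal C$ meets the triple in exactly $\{j,k\}$, then the coefficient of $\lambda_A^2\lambda_E$ is

$$\frac1{s_A(s_A-1)}\left(\frac1{s_E}-\frac1{s_E-1}\right)\ne0.$$

Otherwise, $B$ meets the triple in exactly $\{j\}$. Choose $E\in\mathcal C$ containing $k$. Then $E\ne A,B$, and $j\in E$ implies $i\in E$. Hence $|E\cap(S-i)|\le|E\cap(S-j)|$.

In the monomial $\lambda_A\lambda_B\lambda_E$, the factor $P_k$ must supply $\lambda_E$. The factor $P_i$ must then supply $\lambda_A$, and $P_j$ must supply $\lambda_B$. The coefficient is

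$$\frac1{s_B}\left(\frac1{(s_A-1)\,|E\cap(S-i)|}-\frac1{s_A\,|E\cap(S-j)|}\right)>0.$$

A nonzero homogeneous polynomial vanishes on a null subset of the simplex. So, for almost all weights, every $S\supseteq\{i,j,k\}$ is violating. Lemma EC.1(c) gives the required flatness.

*Disjoint sets.* Otherwise, $\mathcal C$ is a partition with at least two parts, one of which contains distinct products $i$ and $j$. Choose $k$ in another part. Let $S\supseteq\{i,j,k\}$, and let $\lambda'\in\mathcal I(q)$ have purchase probabilities $P'=tP$.

We have $v(S-j)=v(S)$ and $v'(S-j)\le v'(S)$. Hence $t(S)-t(S-j)\ge0$.

We also have $P_i(S-k)=P_i(S)$ and $P'_i(S-k)\ge P'_i(S)$. Hence $t(S)-t(S-k)\le0$.

By (EC.2), these two differences have the same sign, so both vanish. Lemma EC.1(a) shows that $t$ is flat at $S$. In this case the conclusion holds for all weights. ∎

## EC.4. Supplementary Proofs for Section 5

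**Proof of Theorem 5(a).** Put $\xi=\epsilon\eta/24$. Formula (4) involves nine shares. By Hoeffding's inequality and a union bound, all nine are estimated within $\xi$ with probability at least $1-\alpha$.

On this event, the numerator of (4) has error at most $12\xi$, and the denominator has error at most $6\xi$. The true ratio lies in $[0,1]$. Its estimation error is therefore at most

$$\frac{18\xi}{\eta-6\xi}\le\epsilon. \qquad∎$$

**Proof of Theorem 5(b).** Take $\lambda^0$ and $\lambda^1$ from Example 1 with $w=(1/6,1/3,1/2)$. For $(x,y)\in[0,1]\times[0,1/2]$, define

$$\lambda(x,y)=(1-y)\big((1-x)\lambda^0+x\lambda^1\big)+y\,e_{\{1,2\}}.$$

The shares $q(x,y)$ are smooth and bounded away from zero. At $y=0$ they are logit shares that do not depend on $x$. Consequently,

$$\|q(x,y)-q(0,y)\|=O(xy),\qquad\Delta(x,0)=0.$$

At $x=0$, direct substitution gives

$$D(N;1,2,3)=\tfrac12\,y(1-y)^2\,w_3(w_2-w_1).$$

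Thus $\partial_y\Delta(0,0)\ne0$. There is therefore a constant $\kappa>0$ such that $|\Delta(x,y)|\ge\kappa y$ for all small $x$ and $y$.

Set $y=\eta/\kappa$ and $x=30\epsilon$. Both $\lambda(0,y)$ and $\lambda(x,y)$ have $|\Delta|\ge\eta$. Their values of $v(N-1)=1-\lambda_{\{1\}}$ differ by

$$(1-y)\,x\,(w_1-w_1^2)>2\epsilon.$$

The procedure must therefore distinguish the two models, so the laws of its observations are at total variation distance at least $1/3$.

Under any assortment, one purchase contributes Kullback–Leibler divergence $O(x^2y^2)=O(\epsilon^2\eta^2)$. The chain rule and Pinsker's inequality show that $\Omega(\epsilon^{-2}\eta^{-2})$ purchases are necessary. ∎
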